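# Tight Approximation Exponents for Viral Marketing with Soft Product Cross-sell

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Budgeted Influence Maximization with Cross-sell of Products* (B-IMCP) problem of Narayanam and Nanavati, a node can buy a second product only after buying a first one. They ask what happens under other types of cross-sell. We answer this for *soft* cross-sell: every product spreads by the linear threshold model, and each purchase multiplies the buyer's threshold for the next product by a fixed $a\in(0,1)$. Consider directed networks with $n$ nodes, a chain with a fixed number $r$ of cross-sell steps, and benefits within a constant factor of each other. Let $\alpha_1=1/3$, and let $\alpha_r=(4r-3)/(4r+1)$ for $r\ge2$. We prove the following. (i) Restarting a linear threshold cascade from all its buyers, with fresh thresholds, multiplies its expected size by at most $7n^{1/3}$, and this order is attained. (ii) A randomized algorithm that ignores cross-sell has approximation ratio $\Omega(n^{-\alpha_r})$. (iii) Achieving ratio $n^{-\alpha_r+\epsilon}$ is NP-hard, with unit costs for $r=1$ and product specific costs for $r\ge2$. For two products, we also determine the best ratio up to a constant factor in a family of models that includes the original one.

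**Keywords** Social networks, influence maximization, cross-sell, linear threshold model, hardness of approximation.

## 1 Introduction

Influence maximization [2] asks for a few initial seeds that trigger a large cascade of purchases. Narayanam and Nanavati [1] added cross-sell, product specific costs and benefits, and a budget $B$. In their LT-CP model, a node's threshold for the second product is prohibitively high until it buys the first product. The threshold then becomes uniform on $[0,a]$. They state a guarantee for a greedy algorithm, equal to $B/(2B+1)$ for unit costs, and propose the study of other types of cross-sell.

The prohibitive initial threshold is a strong assumption, since many products help each other's sales without being prerequisites. It also limits the effect of cross-sell, because the second product can spread only among buyers of the first. Without it, a thinly scattered first product can start a much larger cascade of the second. We determine how large this effect can be, and how much of it an efficient algorithm can secure.

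**(A) Modeling Aspects:** We let the initial threshold be uniform on $[0,M]$, where $1\le M\le\infty$. The case $M=\infty$ is LT-CP, and we call $M=1$ *soft cross-sell*. We also allow a chain of products $0,1,\dots,r$, each of which helps the next. Throughout, $0<a<1$ and

$$\alpha_1=\tfrac13,\qquad \alpha_r=\tfrac{4r-3}{4r+1}\quad(r\ge2).$$

**(B) Algorithmic Aspects:** Suppose a linear threshold cascade has expected size $\Gamma$ and reaches a given set with probability $q$. We show that restarting it from all its buyers raises this probability to at most $O(\Gamma^{1/3}q^{2/3})$ (Theorem 1). For $M=1$, fixed $r$ and bounded benefit ratios, it follows that ignoring cross-sell loses a factor of $O(n^{\alpha_r})$ (Theorem 2).

**(C) Hardness Aspects:** For $M=1$, improving the exponents $\frac13,\frac59,\frac9{13},\frac{13}{17},\dots$ is NP-hard, even with equal benefits (Theorem 3). The reduction uses unit costs for $r=1$ and unequal costs for $r\ge2$.

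For two products, fixed $M>1$ and fixed benefit ratio $\rho$, the same methods place the best polynomial time ratio, unless NP = RP, between

$$\frac{1-1/e}{1+\rho\frac{M}{M-1}}\qquad\text{and}\qquad\frac1{1+\rho\frac{M-a}{M-1}}.$$

Here $\rho$ is the benefit of the second product divided by that of the first. At $M=\infty$ both fractions involving $M$ are read as $1$. So in LT-CP itself, the ratio stated in [1] is NP-hard to attain when $\rho>1$.

### 1.1 Novelty of This Paper

The main contributions are the restart inequality and the matching exponents for soft cross-sell. To our knowledge, the earlier guarantees for threshold-lowering products of this kind either depend on the data or assume that the other products' seeds are fixed. The general hardness results for non-submodular diffusion give a factor of $n^{1-\epsilon}$. Soft cross-sell lies strictly between that factor and a constant.

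## 2 Relevant Work

*Cross-sell under Linear Thresholds:* The journal version [3] of [1] allows a bipartite cross-sell graph and has a weak and a strong variant. Our comparisons are with the conference version only. Zhang et al. [4] let each purchase multiply the thresholds for other products by given coefficients, so our case $M=1$ is an instance of their diffusion model. They give a greedy algorithm for one product when the seeds of the others are known. They also show that their joint objective is not submodular, and give no approximation bound for it.

*Other Models of Complementarity:* Lu, Chen and Lakshmanan [5] introduced the comparative independent cascade model, whose submodular cases were characterized by Chen and Zhang [6]. The sandwich method of [5], also used in [7], optimizes submodular bounds on the objective and yields a data-dependent ratio. Our algorithm is an instance of this method, and the new part is its worst case analysis. Banerjee, Chen and Lakshmanan [8] study complementary items in a utility-driven model with a welfare objective.

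*Hardness of Non-submodular Influence Maximization:* Kempe, Kleinberg and Tardos [2] proved hardness within $n^{1-\epsilon}$ for general thresholds. Schoenebeck and Tao [9] and Li et al. [10] proved polynomial hardness for mildly non-submodular thresholds, using gadgets that amplify differences in activation probability. We follow that strategy and start from the vertex cover reduction of [2]. Our amplifier resembles the Wright–Fisher model with selection from population genetics.

## 3 The Model for the B-IMCP Problem

### 3.1 The Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and weights $w_{uv}\ge0$, where $\sum_u w_{uv}\le1$ for every $v$. The seeds of a product count as its buyers. Any other node buys the product once the total weight from its buyers reaches the node's threshold.

The products $0,\dots,r$ spread in this order. Let the variables $\xi_v^j$ be independent and uniform on $(0,1]$. The threshold of $v$ for product $0$ is $\xi_v^0$. For $j\ge1$, its threshold for product $j$ is $a\xi_v^j$ if it bought product $j-1$, and $M\xi_v^j$ otherwise.

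### 3.2 The B-IMCP Problem

Product $j$ has seed cost $c_j>0$ and benefit $b_j>0$. Let $S_j$ be its seed set and $D_j$ its set of buyers. The problem is to maximize

$$\sigma(S_0,\dots,S_r)=\sum_j b_j\,\mathbb E|D_j|\qquad\text{subject to}\qquad\sum_j c_j|S_j|\le B.$$

### 3.3 Properties of the Model

*Example 1.* Take one edge $(u,v)$ of weight $a$, and seed product $1$ at $u$. Then $v$ buys it with probability $a/M$. If $u$ is also a seed of product $0$, this probability rises to $a+(1-a)a/M$. Hence $\sigma$ is not submodular for any $M$, including $M=\infty$. The proof of Lemma 2 in [1] misses this because it treats the second product's spread as a function of that product's seeds alone.

We therefore work through ordinary linear threshold cascades, using their live-edge description [2]. Each node $v$ independently picks a *parent* $f(v)=u$ with probability $w_{uv}$, and has no parent with the remaining probability. The *orbit* of $v$ is $\{v,f(v),f(f(v)),\dots\}$. The buyers in a cascade from $S$ are distributed as the nodes whose orbits meet $S$.

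A *path* is a sequence $P=(y_0,\dots,y_k)$ of distinct nodes, with $k\ge0$. It is *live* if $f(y_i)=y_{i+1}$ for all $i<k$. Its weight $w(P)$ is the probability of being live. Let $\mathcal P$ be the set of paths that meet $S$ exactly in their last node. As in [11], the expected spread is

$$\Gamma(S)=\sum_{P\in\mathcal P}w(P).\tag{1}$$

Put $A_0=S$, and let $A_i$ be the result of an independent cascade from $A_{i-1}$. Define $\Gamma_i(S)=\mathbb E|A_i|$, so that $\Gamma_1=\Gamma$. By the live-edge description, $\Gamma_i(S)$ is subadditive in $S$. It is also nondecreasing in $i$.

### 3.4 Restarting a Cascade

Fix a nonempty $S$ and a set $T\subseteq V$, and let $q_i=\Pr[A_i\cap T\ne\emptyset]$. We bound $q_2$ in terms of $q_1$. The idea is to count the positions on a path where the second cascade can take over from the first. At such a position, the orbits of all earlier nodes must miss the rest of the path. We show that this cannot happen often.

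Let $f$ and $f'$ be the parent functions of the first and second cascade. Order $T$, and list the nodes in its $f'$-orbits as follows. Open a *branch* at the first unlisted node of $T$. Follow $f'$ from there, listing each node, until the parent is missing or already listed. Repeat until all of $T$ is listed. The list meets $A_1$ with probability $q_2$. It meets $S$ with probability $q_1$, since $f'$ has the same law as $f$.

Let $\omega(Z)$ be the probability that a branch is opened when the current list is the sequence $Z$. The sequence $Z$ determines the first node of that branch. If a path $X$ starts at that node and avoids $Z$, then $\omega(Z)w(X)$ is the probability that the branch is opened and begins with $X$.

A *route* is a pair $(Z,P)$ in which $\omega(Z)>0$, $Z$ avoids $S$, and $P\in\mathcal P$ starts at that node and avoids $Z$. For a function $\phi$ on routes, write

$$\langle\phi\rangle=\sum_{(Z,P)}\omega(Z)\,w(P)\,\phi(Z,P).$$

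Stopping the list at its first node in $S$ shows that $\langle1\rangle=q_1$.

Given a route, write $Z=(x_1,\dots,x_{h-1})$ and $P=(x_h,\dots,x_\ell)$. We use the following notation.

- $R_t=(x_t,\dots,x_\ell)$, which belongs to $\mathcal P$ for $h\le t\le\ell$.
- $F_i$ is the union of the $f$-orbits of $x_1,\dots,x_{i-1}$.
- $C_j$ is the event $F_j\cap R_j=\emptyset$, for $h\le j\le\ell$.

For a fixed route, probabilities and expectations are over $f$.

**Lemma 1.** $q_2\le\big\langle\sum_{j=h}^{\ell}\Pr[C_j]\big\rangle$.

*Proof.* Suppose the list meets $A_1$, first at $x_j$. Let $X$ be the current branch up to $x_j$, and let $Z$ be the earlier part of the list. Let $R\in\mathcal P$ be the $f$-live path starting at $x_j$.

The path $R$ lies in $A_1$, whereas the earlier listed nodes and their $f$-orbits lie outside $A_1$. So joining $X$ and $R$ at $x_j$ gives a route with $R_j=R$, and $C_j$ holds. The event $C_j$ is determined by the parents of nodes outside $R_j$, so it is independent of $R_j$ being live. Thus each triple $(Z,X,R)$ occurs with probability at most $\omega(Z)w(X)w(R)\Pr[C_j]$. Summing over the triples proves the lemma. ∎

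For $R\in\mathcal P$, let $R^-$ be $R$ without its first node. Define $\psi(R)\in[0,1]$ by

$$\psi(R)^2=\Pr[\text{the orbit of the first node of }R\text{ avoids }R^-].$$

Let $\mu_i(R)$ be the total weight of the paths from $x_i$ to the first node of $R$ that avoid $F_i\cup R^-$. Put $m_j(R)=\sum_{i\le j}\mu_i(R)$. Both $\mu_j(R)$ and $m_j(R)$ depend only on $R$, $f$ and $x_1,\dots,x_j$.

Fix $K>0$, write $\psi_t=\psi(R_t)$, and set

$$u_j=\sum_{t\ge j}\psi_t,\qquad \tau_j=\sum_{t\ge j}\psi_t\,\mathbf 1\!\left[\psi_t\,m_j(R_t)\le\tfrac1K\right],\qquad H_j=\sum_{t\ge j}\psi_t^2\,m_j(R_t).$$

Each index $t$ omitted from $\tau_j$ contributes at least $\psi_t/K$ to $H_j$. Hence

$$H_j\ge(u_j-\tau_j)/K.\tag{2}$$

**Lemma 2.** $\big\langle\sum_{j=h}^{\ell}\mathbb E[\mathbf 1_{C_j}\tau_j]\big\rangle\le\Gamma(S)/K$.

*Proof.* Fix $f$ and $R\in\mathcal P$, and collect the terms $(Z,P,j,t)$ with $R_t=R$. Cut $P$ at $x_j$ and $x_t$ into paths $X,Y,R$, so that $w(P)=w(X)w(Y)w(R)$. When $C_j$ holds, $Y$ is one of the paths counted in $\mu_j(R)$. After summing over $Y$, the collected terms are at most

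$$w(R)\sum_{Z,X}\omega(Z)w(X)\;\psi(R)\mu_j(R)\,\mathbf 1\!\left[\psi(R)m_j(R)\le\tfrac1K\right].$$

The sum over $Z,X$ is at most the expectation over $f'$ of

$$\sum_j\psi(R)\mu_j(R)\,\mathbf 1\!\left[\psi(R)m_j(R)\le\tfrac1K\right],$$

computed along the random list. This expression never exceeds $1/K$, because the $m_j(R)$ are the partial sums of the $\mu_j(R)$. Now sum over $R$ using (1), and average over $f$. ∎

**Lemma 3.** *For every route and every $h\le j\le\ell$, we have $\mathbb E[\mathbf 1_{C_j}e^{H_j}]\le e$.*

*Proof.* Reveal the orbits of $x_1,x_2,\dots$ in order. Fix $i\le j$, and condition on $F_i$ and the parents of its nodes. All other parents keep their original independent distributions. Let $O_i=F_{i+1}\setminus F_i$.

Take $t\ge j$ and a path $Y$ counted in $\mu_i(R_t)$. It is live with probability $w(Y)$, and these events are disjoint for distinct $Y$. Given that $Y$ is live, follow $f$ from $x_t$, stopping before any return to $F_i\cup Y$. This uses only unrevealed parents, so it can be coupled with an initial part of an unconditioned orbit of $x_t$. It therefore avoids $R_t^-$ with probability at least $\psi_t^2$.

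So, with conditional probability at least $\mu_i(R_t)\psi_t^2$, the set $O_i$ contains $x_t$ and no later node of $P$. These events are disjoint for distinct $t$. Consequently

$$\eta_i:=\sum_{t\ge j}\mu_i(R_t)\psi_t^2$$

is at most the conditional probability that $O_i$ meets $R_j$. The value $\eta_i$ is known before $O_i$ is revealed, and $(1-\eta_i)e^{\eta_i}\le1$. Thus

$$\mathbf 1[F_i\cap R_j=\emptyset]\,e^{\eta_1+\dots+\eta_{i-1}},\qquad i=1,\dots,j,$$

is a supermartingale starting at $1$. Finally, $H_j=\eta_1+\dots+\eta_j$ and $\eta_j\le1$. ∎

**Theorem 1.** *In every linear threshold network, for every nonempty $S$, every $T$ and every $K>0$,*

$$q_2\le(1+2eK)\,q_1+\Gamma(S)/K^2.$$

*Proof.* Fix a route and $j>h$. Markov's inequality gives

$$\Pr[C_j,\ \tau_j>K]\le\mathbb E[\mathbf 1_{C_j}\tau_j]/K.$$

We have two bounds on $\Pr[C_j,\ \tau_j\le K]$. It is at most $e^{2-u_j/K}$, by (2) and Lemma 3. It is also at most $\psi_{j-1}^2$, since $C_j$ requires the orbit of $x_{j-1}$ to avoid $R_j$. Their geometric mean gives

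$$\Pr[C_j,\ \tau_j\le K]\le e\,\psi_{j-1}\,e^{-u_j/(2K)}.$$

Since $u_\ell=1$ and $u_{j-1}-u_j=\psi_{j-1}\le1$,

$$\sum_{j>h}\psi_{j-1}e^{-u_j/(2K)}\le\int_1^\infty e^{-(u-1)/(2K)}\,du=2K.$$

Bounding the term $j=h$ by $1$, we obtain

$$\sum_j\Pr[C_j]\le1+2eK+\frac1K\sum_j\mathbb E[\mathbf 1_{C_j}\tau_j].$$

The theorem follows from Lemmas 1 and 2 and $\langle1\rangle=q_1$. ∎

**Corollary 1.** *For every $S$ and $i\ge1$,*

$$\Gamma_{i+1}(S)\le7\,(n\Gamma(S))^{1/3}\,\Gamma_i(S)^{2/3}.$$

*In particular, $\Gamma_2(S)\le7n^{1/3}\Gamma(S)$.*

*Proof.* Assume $S\neq\emptyset$, and fix the parent functions of cascades $3,\dots,i+1$. Each node $v$ then has a reverse reachable set $T_v$, in the sense of [12], such that $v\in A_{i+1}$ exactly when $A_2$ meets $T_v$. For $i=1$ this set is $\{v\}$.

Apply Theorem 1 to each $T_v$, sum over $v$, and average. Skipping the second cascade leaves $i$ independent cascades, so

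$$\Gamma_{i+1}\le(1+2eK)\Gamma_i+n\Gamma/K^2.$$

With $K^3=n\Gamma/(e\Gamma_i)$, the right side equals $\Gamma_i+3e^{2/3}(n\Gamma)^{1/3}\Gamma_i^{2/3}$. Now use $3e^{2/3}<6$ and $\Gamma_i\le n\le n\Gamma$. ∎

*Example 2.* The order $n^{1/3}$ is attained. For $L\ge8$, take $L+1$ layers of $L^2$ nodes. Join each layer completely to the next, with weights $1/L^2$. Let $S$ consist of $8L$ nodes of the first layer.

The number of buyers in successive layers is a martingale with mean $8L$ and final variance at most $8L^2$. Hence $\Gamma(S)=8L(L+1)$. By Kolmogorov's inequality, with probability at least $1/2$ every layer has at least $4L$ buyers. In that case, each node in the later half of the network belongs to $A_2$ with probability at least $1-(1-4/L)^{L/2}\ge1-e^{-2}$. Thus $\Gamma_2(S)=\Omega(L^3)=\Omega(n^{1/3}\Gamma(S))$.

## 4 Approximation Algorithm for the B-IMCP Problem

Let $\Gamma^M$ be the linear threshold spread with weights $w_{uv}/M$. The revenue in the absence of any threshold reduction is

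$$\sigma_0(S_0,\dots,S_r)=b_0\Gamma(S_0)+\sum_{j\ge1}b_j\Gamma^M(S_j).$$

Lowering thresholds cannot remove buyers, so $\sigma_0\le\sigma$.

We use the following theorem of Sviridenko [13]. A nonnegative monotone submodular function, given by a value oracle, can be maximized under one knapsack constraint with ratio $1-1/e$ in polynomial time.

---

**Algorithm 1** Seed Selection that Ignores Cross-sell

1. Sample $O(n^3/\epsilon^2)$ parent functions for each of $\Gamma$ and $\Gamma^M$.
2. Let $\hat\sigma_0$ be the resulting estimate of $\sigma_0$. It is a weighted coverage function on node–product pairs.
3. Maximize $\hat\sigma_0$ within the budget by Sviridenko's algorithm, and return the seeds.

---

The running time is polynomial. Every nonempty set has spread between $1$ and $n$. So Hoeffding's inequality and a union bound over all sets show that, with probability at least $1-2^{-n}$, every estimate has relative error at most $\epsilon/2$. The output then satisfies

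$$\sigma\ge(1-1/e-\epsilon)\max\sigma_0,\tag{3}$$

where the maximum is over feasible solutions.

### 4.1 Analysis of Algorithm 1

**Theorem 2.** *For arbitrary costs and budget, Algorithm 1 achieves the following ratios with probability at least $1-2^{-n}$.*

*(i) If $M=1$ and $\beta=\max_jb_j/\min_jb_j$, the ratio is at least*

$$\frac{1-1/e-\epsilon}{26(r+1)\,\beta\,n^{\alpha_r}}.$$

*(ii) If $M>1$, $r=1$ and $\rho=b_1/b_0$, the ratio is at least $(1-1/e-\epsilon)\big/\big(1+\rho\frac M{M-1}\big)$.*

*Proof.* By (3), it suffices to compare $\max\sigma$ with $\max\sigma_0$. We may assume that some seed is affordable.

(i) The set $D_j$ is contained in the cascade from $D_{j-1}\cup S_j$ with thresholds $\xi^j$. Indeed, nodes outside $D_{j-1}$ have the same thresholds in both processes. Subadditivity gives

$$\mathbb E\,\Gamma_i(D_j)\le\mathbb E\,\Gamma_{i+1}(D_{j-1})+\Gamma_{i+1}(S_j).$$

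Iterating from $i=0$, we get $\mathbb E|D_j|\le\sum_{i\le j}\Gamma_{j-i+1}(S_i)$. Therefore

$$\sigma\le(r+1)\max_jb_j\cdot\sum_i\Gamma_{r+1}(S_i).\tag{4}$$

For $r=1$, Corollary 1 finishes the proof.

For $r\ge2$, let $\Gamma_{\max}=\max_v\Gamma(\{v\})$. Subadditivity gives $\Gamma_{i+1}\le\Gamma_{\max}\Gamma_i$, so $\Gamma_{r-1}\le\Gamma_{\max}^{r-2}\Gamma$. Two applications of Corollary 1 yield

$$\Gamma_{r+1}\le7^{5/3}(n\Gamma)^{5/9}\Gamma_{r-1}^{4/9}\le26\,n^{5/9}\,\Gamma_{\max}^{4(r-2)/9}\,\Gamma.$$

If $\Gamma_{\max}\le n^{4/(4r+1)}$, the last expression is at most $26n^{\alpha_r}\Gamma$, and (4) applies. Otherwise, a single seed at a best node gives $\sigma_0\ge n^{1-\alpha_r}\min_jb_j$. This suffices, because $\sigma\le(r+1)n\max_jb_j$ always holds.

(ii) The same containment gives $\mathbb E|D_1|\le\Gamma^M(S_1)+\mathbb E\,\Gamma^M(D_0)$. Expand $\Gamma^M(D_0)$ by (1), and extend each path by the live path from its last node to $S_0$, as in Lemma 1. A resulting path $P$ whose first $k$ edges come from the second cascade contributes at most $w(P)M^{-k}$. Summing over $P$ and $k$ gives

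$$\mathbb E\,\Gamma^M(D_0)\le\tfrac M{M-1}\,\Gamma(S_0).$$

Hence $\sigma\le\big(1+\rho\frac M{M-1}\big)\sigma_0$. ∎

## 5 Lower Bounds for the B-IMCP Problem

We build $r$ layered stages in series. In stage $s$, product $s$ takes off if product $s-1$ exceeds a critical density. A vertex cover instance decides whether this happens in the first stage.

### 5.1 Layered Processes

Consider nonnegative variables $X_0,X_1,\dots$, where $X_0$ is constant and $Y_i\le X_i\le Y_i+k_i$ for $i\ge1$. Given the past, $Y_i$ is a sum of independent Bernoulli variables with total mean $\bar Y_i$. The constants $k_i\ge0$ will count seeds, and their sum is at most $B$.

**Lemma 4.** *Let $0<\delta\le1$ and $0<\gamma\le1/3$.*

*(a) Suppose $X_0\le m$ and $\bar Y_i\le(1-\delta)X_{i-1}+\delta m$ for all $i$. Then $\mathbb EX_i\le m+B$ and*

$$\Pr[X_i>(1+3\gamma)m+B]\le e^{-\gamma^2\delta m}.$$

*(b) Suppose $X_0\ge m$ and $\bar Y_i\ge(1-\delta)X_{i-1}+\delta m$ for all $i$. Then*

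$$\Pr[X_i<(1-3\gamma)m]\le e^{-\gamma^2\delta m}.$$

*(c) Suppose $X_0\ge m$ and $\bar Y_i\ge\min\{(1+\delta)X_{i-1},U\}$ for all $i$, where $U\ge m$ and $\delta m\ge N^3$ for some $N\ge3$. Then for $i\ge(3/\delta)\ln U$,*

$$\Pr[X_i<(1-2/N)U]\le(i+1)e^{-N}.$$

*Proof.* For every real $\theta$, we have $\mathbb E[e^{\theta Y_i}\mid\text{past}]\le\exp((e^\theta-1)\bar Y_i)$.

(a), (b) The bound on $\mathbb EX_i$ follows by induction. Take $\theta=\gamma\delta$ in (a) and $\theta=-\gamma\delta$ in (b). Put $\kappa=(e^\theta-1)/\theta$ and $\varphi_i=\ln\mathbb Ee^{\theta X_i}$. Then $|\kappa-1|\le\gamma\delta$, so $\kappa(1-\delta)\le1$. Jensen's inequality gives

$$\varphi_i\le\kappa(1-\delta)\varphi_{i-1}+\theta\kappa\delta m+\max(\theta,0)\,k_i.$$

In (a), we have $(1+\gamma\delta)(1+2\gamma-2\gamma\delta)\le1+2\gamma$. Induction then gives $\varphi_i\le\theta\big((1+2\gamma)m+k_1+\dots+k_i\big)$.

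In (b), we have $(1-\gamma\delta)(1-2\gamma+2\gamma\delta)\ge1-2\gamma$. Induction then gives $\varphi_i\le\theta(1-2\gamma)m$. Markov's inequality proves both tail bounds.

(c) Let $\theta=N^2/U$, so that $\theta\le\delta/N$. Put $\theta_i=\max\{\theta,\frac\delta3(1+\frac\delta2)^{-i}\}$. Then

$$(1+\delta)(1-e^{-\theta_i})\ge\frac{(1+\delta)\theta_i}{1+\theta_i}\ge\Big(1+\frac\delta2\Big)\theta_i\ge\theta_{i-1}.$$

Also $(1-e^{-\theta_i})U\ge\theta(1-\theta)U\ge N^2-N$. It follows that

$$\mathbb Ee^{-\theta_iX_i}\le\mathbb Ee^{-\theta_{i-1}X_{i-1}}+e^{-N^2+N}.$$

Initially $e^{-\theta_0X_0}\le e^{-N^2}$. For $i\ge(3/\delta)\ln U$ we have $\theta_i=\theta$, and so $\mathbb Ee^{-\theta X_i}\le(i+1)e^{-N^2+N}$. Apply Markov's inequality. ∎

### 5.2 The Construction

Fix $r$, $a$ and $M$, with $r=1$ if $M>1$. Take a vertex cover instance $(\hat G,k)$, where $\hat G$ has $N$ nodes, none isolated, and $k<N$. We may assume that $N$ is large. Put

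$$\gamma=\frac1{20N^4},\qquad Q=N^{4d},$$

where $d\ge3$ is a constant integer. Asymptotic notation refers to $N\to\infty$, and *with high probability* means with probability $1-e^{-\Omega(N)}$.

*Control.* The control part consists of $N^7$ disjoint copies of $\hat G$. Edges are directed both ways, and each edge into $v$ has weight $1/\deg(v)$. No other edges enter the control.

*Costs.* Products $0$ and $r$ have cost $1$, and all others have cost $N^6$. The budget is

$$B=kN^7+(r-1)N^6+1\le(k+\tfrac12)N^7\le N^8.$$

*Stages.* Let $\lambda_1=Q^{-1/2}$, $\lambda_2=Q^{-3/4}$, and $\lambda_s=Q^{-1}$ for $s\ge3$. Let $\Lambda_s=\lambda_1\cdots\lambda_s$, with $\Lambda_0=1$. For $1\le s\le r$, stage $s$ has $L_s=N^5/\lambda_s$ layers, each with $W_s=N^{20}Q/\Lambda_{s-1}$ nodes. These choices give

$$\lambda_s^2W_s\ge N^{20},\qquad B/W_s\le\Lambda_s,\qquad L_sW_s=N^{25}Q/\Lambda_s.\tag{5}$$

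The last stage contains all but $o(n)$ nodes. Since $Q/\Lambda_r$ equals $Q^{3/2}$ for $r=1$ and $Q^{r+1/4}$ for $r\ge2$,

$$n=(1+o(1))\,N^{25}\,Q^{1/(1-\alpha_r)}.\tag{6}$$

*Weights.* Let $g(x)=x/a+(1-x)/M$. Define the *critical density* $\pi_s$ by $(1-\lambda_s)g(\pi_s)=1$. For $M=1$ we have $\pi_s=\Theta(\lambda_s)$. For $M>1$ we have $\pi_1\to a(M-1)/(M-a)\le a$. For every $z$,

$$(1-\lambda_s)\,g((1+z)\pi_s)=1+z\nu_s,\qquad\text{where }\nu_s=1-\frac{1-\lambda_s}M\ge\lambda_s.\tag{7}$$

Let $p_1=(1+4\gamma)\pi_1$, and let $p_s=4\pi_s/a$ for $s\ge2$. These numbers are below $1$ for large $N$.

The *input* of stage $1$ is the control. The input of each later stage is the last layer of the preceding stage. A node in the first layer of stage $s$ receives total weight $p_s$ from the input. A node in any later layer receives total weight $\lambda_sp_s$ from the input and $1-\lambda_s$ from the preceding layer. Each total is divided equally among its source nodes. The construction has polynomial size.

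### 5.3 Analysis of the Construction

The *density* of a product in a set is the fraction of that set that buys it. We reveal the control first, and then the stages in order. Within a stage we reveal one product at a time, layer by layer.

Fix a stage, dropping its index, and fix a product $j$ with input density $y$. Let $X_i$ count its buyers in layer $i$, and put $X_0=pyW$. Every node of layer $i$ receives the same weight $z_i$ from buyers, where

$$Wz_i=(1-\lambda)X_{i-1}+\lambda pyW.$$

Let $Y_i$ count the nodes of layer $i$ whose thresholds are met. This is a layered process. For $j=0$ we have $\bar Y_i=Wz_i$. For $j\ge1$, let $x$ be the density of product $j-1$ in layer $i$. Then $\bar Y_i=W\big(x\min\{1,z_i/a\}+(1-x)z_i/M\big)$, and hence

$$Wg(x)\min\{z_i,a\}\le\bar Y_i\le Wg(x)z_i.\tag{8}$$

When $M=1$, every product also satisfies $\bar Y_i\ge Wz_i$.

**Lemma 5.** *If $\hat G$ has a vertex cover of size at most $k$, some feasible solution has $\mathbb E|D_r|\ge(a-o(1))n$. For $r=1$, it also has $\mathbb E|D_0|\ge(1-o(1))\pi_1n$.*

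*Proof.* Seed product $0$ on the cover in every copy, so that every control node buys it. Seed each other product at one control node. We show by induction on $s$ that, with high probability, products $s,\dots,r$ have density at least $(1-2/N)a$ in all but the first $o(L_s)$ layers of stage $s$.

The input density of product $s-1$ is $1$ if $s=1$, and at least $a/2$ otherwise. In both cases $py\ge(1+4\gamma)\pi$. By Lemma 4(b) with $\delta=\lambda$, its density in every layer is at least

$$(1-3\gamma)(1+4\gamma)\pi\ge(1+\gamma/2)\pi.$$

Each later product has input density at least $N^{-8}$. Thus it has $X_0\ge m:=\pi W/(2N^8)$. If $M=1$, Lemma 4(b) also gives it at least $m$ buyers in every layer. By (5), the failure probabilities so far are $e^{-\Omega(N^4)}$.

Now put $\delta=\gamma\lambda/2$. In layers where product $j-1$ has density at least $(1+\gamma/2)\pi$, equations (7) and (8) show that product $j$ satisfies

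$$\bar Y_i\ge\min\{(1+\delta)X_{i-1},\,aW\}.$$

By (5), $\delta m=\Omega(N^8)$. Let $i_0=\lceil(3/\delta)\ln W\rceil$, which is $o(L)$. Lemma 4(c) shows that product $s$ has density at least $(1-2/N)a$ from layer $i_0$ on.

If $s<r$, then $M=1$ and this density exceeds $(1+\gamma/2)\pi$. So we can apply Lemma 4(c) to product $s+1$ starting at layer $i_0$, then to product $s+2$ starting at layer $2i_0$, and so on. A union bound over the layers and products completes the induction. The lemma follows by considering the last stage. ∎

Say that a solution *exhibits a cover* if, in some copy of $\hat G$, the seeds of product $0$ form a vertex cover of size at most $k$.

**Lemma 6.** *Consider a feasible solution that exhibits no cover.*

*(i) If $M=1$, then $\sum_j\mathbb E|D_j|=O(N^{25+4r}Q)$.*

*(ii) If $M>1$, then $\mathbb E|D_0|\le(\pi_1+o(1))n$ and $\mathbb E|D_1|=o(n)$.*

*Proof.* By the budget, at least $N^6/2$ copies contain at most $k$ seeds of product $0$. Each such copy has an edge with no such seed at either end. With probability at least $N^{-2}$, its ends pick each other as parents, and then neither buys product $0$. The copies are independent. By a Chernoff bound, with high probability at least $N^4/2$ control nodes do not buy product $0$. Its control density is then at most $1-10\gamma$.

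Call a product *sparse* in a stage if its density is at most $(1-2\gamma)\pi$ in every layer. Apply Lemma 4(a) to product $0$ in stage $1$, with $\delta=\lambda$ and $m=(1-10\gamma)pW$. We have

$$(1+3\gamma)(1-10\gamma)(1+4\gamma)\le1-3\gamma\qquad\text{and}\qquad B\le\gamma\pi W.$$

So product $0$ is sparse in stage $1$ with high probability.

Whenever product $j-1$ is sparse in a stage, (7) and (8) show that product $j$ satisfies

$$\bar Y_i\le(1-2\gamma\nu)X_{i-1}+2\lambda pyW.\tag{9}$$

(i) Here $\nu=\lambda$, and (9) also holds for product $0$. Under (9), Lemma 4(a) applies with $\delta=2\gamma\lambda$ and any $m\ge pyW/\gamma$.

We claim that, with high probability, every product $j<r$ is sparse in every stage. We use induction in the order of revelation. The first case was proved above. In each remaining case the input density is $o(\gamma)$, for the following reasons.

- In stage $1$, a product $0<j<r$ has at most $N^2$ seeds. It reaches at most $N^2$ copies, so its control density is at most $N^{-5}$.
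- In stage $s\ge2$, the input density is at most $\pi_{s-1}=O(N^{-2d})$.

Since $p=O(\pi)$, we may take $m=\pi W/2$. Lemma 4(a) then gives sparseness, with failure probability $e^{-\Omega(N^8)}$ by (5). This proves the claim.

Let $e_s$ be the largest expected density of any product, including product $r$, in any layer of stage $s$. Put $e_0=1$. The claim and the expectation bound in Lemma 4(a) give

$$e_s\le p_se_{s-1}/\gamma+B/W_s+e^{-\Omega(N)}.$$

By (5) and $p_s=O(\lambda_s)$, we get $e_s=O(N^{4s}\Lambda_s)$. So stage $s$ contributes $O(N^{25+4s}Q)$ purchases in expectation. The control contributes $O(N^8)$.

(ii) Sparseness gives the bound for product $0$. Here $\nu\ge1-1/M$ is bounded away from zero. Given that product $0$ is sparse, (9) shows that product $1$ satisfies

$$\mathbb EX_i\le(1-2\gamma\nu)^iW+\frac{\lambda W}{\gamma\nu}+B.$$

The average of this bound over the $L$ layers is $o(W)$, because $\gamma L\to\infty$ and $\lambda=o(\gamma)$. ∎

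**Theorem 3.** *Fix a rational $a\in(0,1)$ and $\epsilon>0$. Unless P = NP, no polynomial time algorithm for the B-IMCP problem achieves either of the following ratios.*

*(i) The ratio $n^{-\alpha_r+\epsilon}$, for $M=1$ and any fixed $r\ge1$. This holds with all benefits equal to $1$. For $r=1$ it holds with all costs equal to $1$ as well.*

*(ii) The ratio $\big(1+\rho\frac{M-a}{M-1}\big)^{-1}+\epsilon$, for $r=1$, unit costs, any fixed rational $\rho=b_1/b_0>0$, and any fixed $M>1$ that is rational or infinite.*

*The same holds for randomized algorithms unless NP = RP.*

*Proof.* Suppose $\hat G$ has a vertex cover of size at most $k$.

In (i), the optimum is $\Omega(n)$ by Lemma 5. By Lemma 6 and (6), a solution that exhibits no cover has value $O(N^{25+4r})\,n^{1-\alpha_r}$. Since $n\ge N^{4d}$, this is $o(n^{1-\alpha_r+\epsilon})$ when the constant $d$ is large enough.

In (ii), Lemmas 5 and 6 show that such a solution obtains at most the fraction

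$$\frac{\pi_1}{\pi_1+\rho a}+o(1)=\Big(1+\rho\,\frac{M-a}{M-1}\Big)^{-1}+o(1)$$

of the optimum.

In both cases, an algorithm with the stated ratio must exhibit a cover. This can be checked in polynomial time, and it is impossible when no cover of size at most $k$ exists. So the algorithm decides vertex cover, with one-sided error if it is randomized. ∎

*Note:* One may read [1] as counting a seed of the second product only if that node has bought the first. For $r=1$, Theorem 3 holds under this convention too. The convention cannot increase revenue, and the solution in Lemma 5 already obeys it.

## 6 Conclusions and Future Work

We determined the approximation exponent of the B-IMCP problem under soft cross-sell, for every fixed chain length and bounded benefit ratios. Up to a factor of $n^\epsilon$, ignoring cross-sell is the best worst case strategy in polynomial time unless NP = RP.

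Three questions remain open. First, our lower bound for $r\ge2$ uses unequal costs, and the exponent for unit costs may be smaller. Second, for two products and $M>1$, our bounds differ by a constant factor. Third, our hard networks are directed and have large degrees, so better ratios may be possible on undirected or bounded degree networks.
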